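# Exact Satisfaction Guarantees of Distance-Based Action Pruning During Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the probability with which distance-based action pruning enforces a bounded temporal logic constraint during learning. Aksaray, Yazıcıoğlu and Asarkaya allow an action whenever a binomial bound certifies that a backup policy could still finish the task with probability $Pr_{des}$, and they state that every episode then succeeds with that probability. We show that the worst-case success probability of such a rule equals a tail probability of a one-dimensional Markov chain that runs backward from the deadline. For the published rule it is $\Theta(T^{-\lambda})$, where $T$ is the episode length and $\lambda>0$ depends only on $Pr_{des}$. The stated guarantee is therefore false for every $Pr_{des}\in(0,1)$, and in a corridor every learner with a fixed exploration rate exhibits this decay. We then restore the guarantee, under the original hypotheses and without adding memory, by calibrating the risk level of each check. The largest valid level is asymptotic to $\ln(1/Pr_{des})/(\ln T\,\ln\ln T)$. An integral test identifies the margins that are valid for all horizons at once.

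## I. Introduction

An agent that learns while it operates may have to complete a task in every episode, including the first. A common solution is a shield, which restricts the learner's actions and takes over when necessary [4]. Aksaray, Yazıcıoğlu and Asarkaya [1] gave a shield for bounded temporal logic (TL) constraints that needs little prior knowledge. It measures the distance to acceptance along transitions of probability at least $1-\epsilon$. It prunes an action if, after that action, a binomial lower bound on the success probability of a shortest-path policy may fall below $Pr_{des}$. The shortest-path policy acts when no action is left, and the learner regains control as soon as some action passes the test again.

Later methods limit this return of control. In [2], the backup policy stays in charge until the task, or one of several preassigned stages, is decided, and the stage thresholds must multiply to $Pr_{des}$. In [3], the choice between backup and learning is drawn once per episode. Both cite the guarantee of [1] as established, and our results do not contradict their own theorems. In other settings, it is known that local risk checks need not bound the risk of a mission. Examples are given in [5] for probabilistic shields and in [6] for receding-horizon planning. The standard remedies divide the risk among the steps by a sum or a product [7]. These works do not determine what the rule of [1] guarantees, or how much it must be tightened.

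In this paper, we answer both questions. Our results go beyond the above works in three ways: 1) we give the exact worst-case success probability for an arbitrary sequence of slip budgets, with a converse that also binds shields having memory and full knowledge of the dynamics; 2) we disprove [1, Thm. 1] and find the true order of its guarantee, both for ordinary exploring learners and when $\epsilon$ is overestimated; and 3) we find the least tightening that restores the guarantee. The admissible risk per check is of order $1/(\ln T\ln\ln T)$, whereas an even division among the steps allows only order $1/T$.

The backward chain is an instance of the duality between reflected and absorbed processes due to Siegmund [8] (see also [9]). It turns pruning into a repeated significance test [10] performed in reverse time. This lets us use known results on random walks and curved boundaries [11]–[15], which we state where they are needed.

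## II. Preliminaries: Distance-Based Pruning

We use the setting of [1]. A finite labeled Markov decision process (MDP) is composed with the automaton of the temporally relaxed constraint. In the resulting product MDP, the next automaton state is determined by the current automaton state and the current label. The set $F$ of accepting states is never left. An episode *succeeds* if it reaches $F$ within $T$ steps.

A transition is *$\epsilon$-stochastic* if its probability is at least $1-\epsilon$. The *distance* $d(p)$ of a product state $p$ is the least number of $\epsilon$-stochastic transitions leading from $p$ to $F$. At $p\notin F$, the policy $\pi_{GO}$ selects an action with an $\epsilon$-stochastic transition to a state at distance $d(p)-1$. Any other outcome of this action is a *slip*. If $d(p)=1$, the automaton accepts on the current label, so every transition from $p$ enters $F$.

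**Assumption 1.** All distances are finite, and no feasible transition increases the distance by more than an integer $m\ge1$. Moreover, $0<\epsilon<1/(m+1)$.

The case $m=1$ is that of [1], and general $m$ appears in [3]. As in [3], we measure distances on the product MDP. Measuring them on the time-product MDP makes distances that exceed the remaining time infinite, but prunes the same actions.

Let $\xi_1,\xi_2,\dots$ be independent Bernoulli($\epsilon$) variables, and put

$$S_n=\xi_1+\dots+\xi_n,\quad X_n=1-(m+1)\xi_n,\quad \mu=1-(m+1)\epsilon>0,\quad \sigma=\sqrt{\epsilon(1-\epsilon)}.$$

**Definition 1 (Pruning Rule).** A rule is a sequence of nonnegative integers $b_0=0,b_1,b_2,\dots$, called *slip budgets*. Its *thresholds* are $h_n=n-(m+1)b_n$. At a state $p\notin F$ with $n$ steps left, the set $Act$ consists of the actions whose feasible successors all have distance at most $h_{n-1}$. The learner chooses from $Act$ if it is nonempty. Otherwise $\pi_{GO}$ acts.

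A learner may be randomized and may use the whole past, including earlier episodes.

**Definition 2 (Rule of Level $\delta$).** For $\delta\in[0,1)$, the rule of level $\delta$ has

$$b_n=\min\{i\ge0:\ \Pr(S_n>i)\le\delta\}.\tag{1}$$

For this rule, $b_{n+1}-b_n\in\{0,1\}$, because $S_n\le S_{n+1}\le S_n+1$.

For $m=1$, Algorithm 1 of [1] is the rule of level $1-Pr_{des}$. Indeed, its test is passed exactly when $\lfloor(n-1-d_{max})/2\rfloor\ge b_{n-1}$, where $d_{max}$ is the largest distance of a successor. Theorem 1 of [1] asserts that each episode then succeeds with probability at least $Pr_{des}$, provided that the largest initial distance $d_0$ satisfies

$$\Pr\big(S_T\le (T-d_0)/(m+1)\big)\ge Pr_{des}.\tag{2}$$

At level $1-Pr_{des}$, condition (2) is equivalent to $d_0\le h_T$.

## III. Problem Statement

### A. Motivation

The proof in [1] conditions on the last step at which the learner acts, and applies the binomial bound to the steps after it. However, that step is not a stopping time. If the backup policy is lucky, the learner regains control and may spend the time that was saved. The event that control never returns therefore favors unlucky trajectories. The following MDP isolates this effect.

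**Definition 3 (Corridor).** The corridor of length $L$ has cells $1,\dots,L$ and two actions. From a cell $i\ge2$:

- *Away* leads to $\min(i+m,L)$.
- *Toward* leads to $i-1$ with probability $1-\epsilon$, and to $\min(i+m,L)$ otherwise.

Cell 1 is absorbing, and the constraint is to visit it within $T$ steps.

Before acceptance, cell $i$ has distance $i$. The policy $\pi_{GO}$ selects Toward, and $Act$ contains both actions or neither.

### B. The Guarantee of a Pruning Rule

**Problem 1.** Given a rule, a horizon $T$ and a bound $d$ on the initial distance, find the smallest success probability over all learners and all product MDPs satisfying Assumption 1. Determine which rules keep it at or above a given $Pr_{des}\in(0,1)$.

## IV. Proposed Approach

We fix the slips of the last $n$ steps and track a distance from which no learner can prevent success.

**Definition 4 (Backward Chain).** Let $Z_0=0$ and

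$$Z_n=\begin{cases}\max(1,\ Z_{n-1}+X_n)&\text{if } Z_{n-1}\ge h_{n-1},\\ \max(1,\ Z_{n-1}-m)&\text{if } Z_{n-1}<h_{n-1}.\end{cases}\tag{3}$$

For $d\ge1$, put $G_T(d)=\Pr(Z_T\ge d)$.

**Theorem 1 (Exact Guarantee).** *Consider any rule.*

*(a) Under Assumption 1, every learner that starts at distance at most $d$ succeeds with probability at least $G_T(d)$.*

*(b) Let $d\equiv T \pmod{m+1}$, as is the case for $d=h_T$. Start in cell $d$ of a corridor of length $L\ge d+mT$, and let the learner choose Away whenever it belongs to $Act$. Then the success probability is exactly $G_T(d)$. It remains at most $G_T(d)$ if $\pi_{GO}$ is replaced by any other way of choosing actions when $Act=\emptyset$.*

*Proof.* Let $D_n$ be the distance when $n$ steps are left. We number the steps backward, so that step $n$ leads from $D_n$ to $D_{n-1}$.

(a) Sample the outcome of step $n$ by inverse transform from an independent uniform variable $U_n$, listing the intended successor first whenever $\pi_{GO}$ acts. Set $\xi_n=\mathbf 1\{U_n>1-\epsilon\}$. The $\xi_n$ are independent Bernoulli($\epsilon$) variables, and $D_{n-1}\le D_n-X_n$ whenever $\pi_{GO}$ acts at step $n$. We show that $D_n\le Z_n$ implies $D_{n-1}\le Z_{n-1}$.

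**Case 1:** $D_n\le1$. Then $D_{n-1}=0$.

**Case 2:** $D_n\ge2$ and $Z_{n-1}<h_{n-1}$. Since $Z_n\ge2$, we have $Z_n=Z_{n-1}-m$. Hence $D_{n-1}\le D_n+m\le Z_{n-1}$.

**Case 3:** $D_n\ge2$ and $Z_{n-1}\ge h_{n-1}$. Now $Z_n=Z_{n-1}+X_n$. If the learner acts, then $D_{n-1}\le h_{n-1}\le Z_{n-1}$. If $\pi_{GO}$ acts, then $D_{n-1}\le Z_n-X_n=Z_{n-1}$.

Thus $Z_T\ge d$ implies $D_0\le Z_0=0$, which is success.

(b) Let Toward slip at step $n$ exactly when $\xi_n=1$. The far end of the corridor never truncates a move. Therefore, while $D_n\ge2$, we have $D_n\equiv n\pmod{m+1}$, and $D_n-D_{n-1}\le X_n$ under either action. We show that $D_{n-1}\le Z_{n-1}$ implies $D_n\le Z_n$. This is clear if $D_n\le1$, so let $D_n\ge2$.

If $Act\neq\emptyset$, then Away is taken, and $D_n=D_{n-1}-m\le Z_{n-1}-m\le Z_n$.

If $Act=\emptyset$, then $D_n+m>h_{n-1}$. Both sides are congruent to $n-1$ modulo $m+1$, so $D_n-1\ge h_{n-1}$. Hence $Z_{n-1}\ge D_{n-1}\ge h_{n-1}$, and (3) gives $Z_n\ge Z_{n-1}+X_n\ge D_{n-1}+X_n\ge D_n$.

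Consequently, success implies $Z_T\ge d$, whichever actions are taken when $Act=\emptyset$. Part (a) gives equality for $\pi_{GO}$. ∎

**Remark 1.** For $d$ as in (b), if $G_T(d)<Pr_{des}$, then no shield that always permits the actions in $Act$ can guarantee $Pr_{des}$, whatever its memory or knowledge. Also, the congruence excludes a first visit to cell 1 with no steps left. It is therefore immaterial whether the last label of the episode is read.

We next compare $G_T$ with the probability that all the budgets are respected simultaneously. Define

$$E_N(x)=\{S_n\le b_n+x\ \text{ for all } 1\le n\le N\}.$$

**Lemma 1.** *(a) If $d\le h_T$, then $G_T(d)\ge\Pr(E_T(0))$.*

*(b) Suppose that $h_n\ge2$ and $b_{n+1}\le b_n+1$ for all $n\ge n_0$. If $d\ge2$, then $G_T(d)\le\Pr(E_{T/2}(n_0))$.*

*Proof.* (a) On $E_T(0)$, induction gives $Z_n\ge n-(m+1)S_n\ge h_n$ for all $n\le T$.

(b) For $n\ge n_0$ we have $h_{n+1}\ge\max(2,h_n-m)$, so $Z_n<h_n$ implies $Z_{n+1}<h_{n+1}$. If $Z_n<h_n$ for some $n\in[n_0,T/2]$, it follows that $Z_T=\max(1,Z_n-m(T-n))=1$, since $Z_n\le n$.

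Hence $Z_T\ge2$ forces $Z_n\ge h_n\ge2$ throughout $[n_0,T/2]$. On this interval,

$$h_n\le Z_n=Z_{n_0}+X_{n_0+1}+\dots+X_n\le n-(m+1)(S_n-S_{n_0}),$$

so $S_n\le b_n+n_0$. For $n<n_0$ this inequality is trivial. ∎

A rule of level $\delta$ respects each budget separately with probability at least $1-\delta$. To evaluate the joint probability, fix $\delta\in(0,1)$ and let $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. With $\mathcal D_\nu$ denoting the parabolic cylinder function, define

$$\lambda=\tfrac12\min\{\nu>0:\ \mathcal D_\nu(-z)=0\}.\tag{4}$$

For example, $\lambda=1/2$ when $\delta=1/2$. Power laws for square-root boundaries go back to [11], [12]. We use the following special case of [13, Thms. 1 and 3]: for every sufficiently large $a>0$, there is $\kappa>0$ such that

$$\Pr(A_N)\sim\kappa N^{-\lambda},\qquad A_N=\{S_n<\epsilon n+z\sigma\sqrt n+a\ \text{ for all }1\le n\le N\}.\tag{5}$$

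Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\epsilon$, $m$, $\delta$ and, in Theorem 2(b), on $\eta$. We write $f\asymp g$ if $cg\le f\le Cg$.

**Lemma 2.** *For the rule of level $\delta\in(0,1)$, all $N\ge1$ and all $x\ge0$,*

$$\Pr(E_N(0))\ge cN^{-\lambda},\qquad \Pr(E_N(x))\le C(1+x)^{2\lambda}N^{-\lambda}.$$

*Proof.* By the Berry–Esseen theorem, there is a constant $K$ such that

$$|b_n-\epsilon n-z\sigma\sqrt n|\le K\quad\text{for all } n.\tag{6}$$

We also use $0\le\sqrt{n+k}-\sqrt n\le\sqrt k$.

For the lower bound, fix $k$ with $\epsilon k-|z|\sigma\sqrt k\ge K+a$. If $\xi_1=\dots=\xi_k=0$ and the sequence $\xi_{k+1},\xi_{k+2},\dots$ satisfies $A_N$, then $E_N(0)$ holds by (6). This has probability $(1-\epsilon)^k\Pr(A_N)$.

For the upper bound, we may assume that $x$ is large. Let $k=\lceil(1+x)^2\rceil$ and

$$H=A_k\cap\{S_k\le\epsilon k-(|z|\sigma+K+1)\sqrt k\}.$$

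Both events are decreasing in the $\xi_i$. By the Harris inequality and the central limit theorem, $\Pr(H)\ge ck^{-\lambda}$. Suppose that $H$ holds and that $\xi_{k+1},\xi_{k+2},\dots$ satisfies $E_N(x)$. Then, for $n\le N$,

$$S_{k+n}\le\epsilon(k+n)+z\sigma\sqrt n+K+x-(|z|\sigma+K+1)\sqrt k\le\epsilon(k+n)+z\sigma\sqrt{k+n}.$$

Thus $ck^{-\lambda}\Pr(E_N(x))\le\Pr(A_{k+N})\le CN^{-\lambda}$. ∎

We can now evaluate the rule of [1]. The second part of the next theorem shows that its failure does not require a hostile learner.

**Theorem 2 (Decay of the Guarantee).** *Consider the rule of level $\delta=1-Pr_{des}$, and let $T$ be sufficiently large.*

*(a) $G_T(d)\asymp T^{-\lambda}$, uniformly in $2\le d\le h_T$.*

*(b) Start at the far end of the corridor of length $L=h_T$, which satisfies (2). Suppose that, whenever $Act\ne\emptyset$, the learner chooses Away with conditional probability at least $\eta>0$. Then its success probability is $\asymp T^{-\lambda}$.*

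*Proof.* Part (a) follows from Lemmas 1 and 2. Together with Theorem 1(a), it gives the lower bound in (b). We prove the upper bound in three steps.

**Step 1: Coupling.** Let Toward slip exactly when $\xi_n=1$. We may generate the learner's choices so that, when $Act\neq\emptyset$, it selects Away at least whenever $\zeta_n=1$. Here the $\zeta_n$ are Bernoulli($\eta$) variables, independent of each other and of the $\xi_n$. The variables $X'_n=1-(m+1)\max(\xi_n,\zeta_n)$ have mean strictly less than $\mu$.

By (6), there is a constant $B$ such that

$$|h_{n+\ell}-h_n-\mu\ell|\le B\sqrt\ell\quad\text{for all } n,\ell\ge0.\tag{7}$$

In particular, $h_n\le L+B^2/(4\mu)$ for $n\le T$. Put $B'=m+1+B^2/(4\mu)$, and call $n$ *deep* if $D_n\le h_n-B'$. Since $h_n\le h_{n-1}+1$, a deep $n\geq1$ satisfies $D_n+m\le\min(L,h_{n-1})$. If also $D_n\ge2$, the learner acts and the move is not truncated, so

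$$D_n-D_{n-1}\le X'_n.\tag{8}$$

The index $T$ is not deep.

**Step 2: Structure of a successful episode.** Suppose that cell 1 is first visited with $j\ge0$ steps left. Let $N=L-m-1\asymp T$. For $j<n\le N$ we have $D_n\le1+n-j\le L-m$, and hence $D_n-D_{n-1}\le X_n$. Therefore

$$D_n\le W_n:=1+X_{j+1}+\dots+X_n\qquad\text{for } j\le n\le\max(j,N).$$

Let $x$ be the maximum of $h_n-W_n$ over this range, and let $\tau$ be the smallest maximizer. Let $\ell\ge0$ be the least integer such that $\tau+\ell$ is not deep.

Inequality (8) applies at $\tau+1,\dots,\tau+\ell-1$, and it fails by at most $m+1$ at $\tau+\ell$. We also have $D_\tau\le h_\tau-x$ and $D_{\tau+\ell}>h_{\tau+\ell}-B'$. Using (7),

$$\sum_{i=\tau+1}^{\tau+\ell}X'_i\ \ge\ \mu\ell-B\sqrt\ell+x-B'-m-1.$$

The left side is at most $\ell$, and $x\ge h_j-1\ge\mu j/2-C$. It follows that

$$j+|x|\le C(1+\ell)\qquad\text{and}\qquad\sum_{i=\tau+1}^{\tau+\ell}X'_i\ge\mu\ell-C\sqrt{1+\ell}.\tag{9}$$

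For $j\le n\le N$, the inequality $W_n\ge h_n-x$ gives $S_n\le b_n+j+|x|+1$. For $n<j$ this is trivial. Now delete the terms with indices $\tau+1,\dots,\tau+\ell$ from the infinite sequence $(\xi_n)$. Each partial sum increases by at most $\ell$, so the remaining sequence satisfies $E_N(C(1+\ell))$.

**Step 3: Summation.** Fix the integers $j,x,\ell$. Then $\tau$ is the first $n\ge j$ with $h_n-W_n=x$. When capped at $T$, this is a stopping time for the i.i.d. pairs $(\xi_n,\zeta_n)$ read in increasing order of $n$. By conditioning on its value, the deleted block and the remaining sequence are independent, and each is i.i.d. with the original law.

By Hoeffding's inequality, the block satisfies the second inequality in (9) with probability at most $Ce^{-c\ell}$. For each $\ell$ there are at most $C(1+\ell)^2$ possible pairs $(j,x)$. Lemma 2 now bounds the success probability by

$$\sum_{\ell\ge0}C(1+\ell)^{2+2\lambda}e^{-c\ell}N^{-\lambda}\le CT^{-\lambda}.\qquad∎$$

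**Remark 2.** A learner that always follows $\pi_{GO}$ succeeds in this corridor with probability at least $Pr_{des}$. By (b), adding any fixed rate of random exploration drives that probability to zero as $T$ grows. Sharper certificates do not help. Replacing the binomial bound by the exact success probability of $\pi_{GO}$ only permits more actions, and the proof of the upper bound does not use which action is taken when $Act=\emptyset$.

In practice $\epsilon$ is often a conservative estimate. Suppose that every $\epsilon$-stochastic transition actually has probability at least $1-\epsilon_0$, where $\epsilon/2\le\epsilon_0<\epsilon$. The proofs of Theorem 1 and Lemma 1 are pathwise. They therefore hold with Bernoulli($\epsilon_0$) variables $\xi_n$ and a corridor with slip probability $\epsilon_0$. Write $\Pr_0$ and $G^0_T$ for the resulting quantities. The budgets are still computed from $\epsilon$.

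**Proposition 1 (Overestimated Uncertainty).** *Let $\Delta=\epsilon-\epsilon_0$. For the rule of level $\delta\in(0,1)$, uniformly in $\epsilon_0$, $T$ and $2\le d\le h_T$,*

$$G^0_T(d)\asymp(\Delta+T^{-1/2})^{2\lambda}.$$

*Proof.* On the first $N$ variables, the density of $\Pr_0$ with respect to $\Pr$ has the form

$$R_N=\exp\big(t(\epsilon N-S_N)-Nr\big),\qquad 0\le t\le C\Delta,\quad 0\le r\le C\Delta^2.$$

For the lower bound, use (6) to choose a constant $C_1\ge2$ such that $b_n\ge(\epsilon_0+\Delta/2)n$ for all $n\ge k:=\lceil C_1/\Delta^2\rceil$. Under $\Pr_0$, the process $\exp(2\Delta(S_n-\epsilon_0n)-n\Delta^2/2)$ is a supermartingale. It exceeds $e$ if $S_n>b_n$ for some $n\ge k$, so that event has probability at most $1/e$.

Let $N=\min(k,T)$. The Harris inequality gives $\Pr_0(E_T(0))\ge\frac12\Pr_0(E_N(0))$. On $E_N(0)$ we have $\epsilon N-S_N\ge-C\sqrt N$, and hence $R_N\ge c$. Lemmas 1 and 2 yield $G_T^0(d)\ge cN^{-\lambda}$.

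For the upper bound, let $N$ be the largest power of two not exceeding $\min(T/2,\Delta^{-2})$. Put $Y=\max(0,\epsilon N-S_N)/\sqrt N$, so that $R_N\le e^{CY}$. For $y\ge1$ and $1\le i\le\log_2N$, consider the event

$$\sum_{N2^{-i}<n\le N2^{1-i}}(\epsilon-\xi_n)>iy\sqrt{N2^{-i}}.$$

It has $\Pr$-probability at most $e^{-2i^2y^2}$, and it is independent of $E_{N2^{-i}}(n_0)\supseteq E_N(n_0)$. If none of these events occurs, then $Y\le C_2y$ for an absolute constant $C_2$. By Lemma 2,

$$\Pr\big(E_N(n_0)\cap\{Y>C_2y\}\big)\le CN^{-\lambda}\sum_{i\ge1}2^{i\lambda}e^{-2i^2y^2}\le CN^{-\lambda}e^{-y^2}.$$

Integrating $e^{CY}$ over $E_N(n_0)$ gives $G_T^0(d)\le\Pr_0(E_N(n_0))\le CN^{-\lambda}$. In both bounds, $N\asymp(\Delta+T^{-1/2})^{-2}$. ∎

Thus, overestimating $\epsilon$ stops the decay at $T\approx\Delta^{-2}$, but it need not restore $Pr_{des}$. Algorithm 1 restores it by choosing the level with the help of Theorem 1.

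> **Alg. 1: Offline calibration of the pruning rule**
>
> *Input:* $T$, $\epsilon$, $m$, $Pr_{des}$, and the largest initial distance $d_0$
> *Output:* thresholds $h_0,\dots,h_T$
>
> 1. Sort the set $\Lambda=\{\Pr(S_n>i):0\le i\le n\le T\}$.
> 2. To test a level $\delta\in\Lambda$, compute its budgets from (1), propagate the law of $Z_n$ by (3), and check whether $G_T(d_0)\ge Pr_{des}$.
> 3. Find by bisection the largest level in $\Lambda$ that passes, and return its thresholds.

The budgets $b_0,\dots,b_T$ change only at the levels in $\Lambda$. Since $0\le Z_n\le n$, each test takes $O(T^2)$ arithmetic operations. The total is $O(T^2\log T)$, independently of the size of the MDP. The resulting action sets depend only on the product state and the time, so learning takes place on the same state space as in [1].

The analysis uses two classical results. Let $\bar\Phi=1-\Phi$ and $M_N=\max_{1\le n\le N}(S_n-\epsilon n)/(\sigma\sqrt n)$. The Darling–Erdős theorem [14] states that

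$$\Pr\Big(\sqrt{2\ln\ln N}\,M_N\le2\ln\ln N+\tfrac12\ln\ln\ln N-\tfrac12\ln4\pi+y\Big)\to\exp(-e^{-y}).$$

Substituting $\bar\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ and using monotonicity, we obtain for $\theta\in[0,\infty)$

$$\bar\Phi(u_N)\ln N\ln\ln N\to\theta\quad\Longrightarrow\quad\Pr(M_N\le u_N)\to e^{-\theta}.\tag{10}$$

Cramér's moderate deviation theorem [16, Ch. XVI] gives, as $n\to\infty$ and uniformly in $0\le u\le n^{1/7}$,

$$\Pr(S_n>\epsilon n+u\sigma\sqrt n)\sim\bar\Phi(u).\tag{11}$$

**Theorem 3 (Constraint Satisfaction).** *(a) Under Assumption 1 and condition (2), Alg. 1 returns a rule under which every learner succeeds with probability at least $Pr_{des}$ in every episode.*

*(b) Let $\delta=\delta_T$ satisfy $\delta_T\ln T\ln\ln T\to\theta\in(0,\infty)$. Then $G_T(d)\to e^{-\theta}$, uniformly in $2\le d\le h_T$.*

*(c) If $2\le d_0\le\mu T-T^{2/3}$, the supremum $\delta^*_T$ of the levels with $G_T(d_0)\ge Pr_{des}$ satisfies*

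$$\delta_T^*\sim\frac{\ln(1/Pr_{des})}{\ln T\,\ln\ln T}.$$

*Proof.* (a) Since $X_n\ge-m$, the update (3) is nondecreasing in $Z_{n-1}$ and nonincreasing in $h_{n-1}$. Hence $G_T(d_0)$ is nonincreasing in $\delta$, which justifies bisection. At the level $0\in\Lambda$ we have $h_n=-mn$, so $Z_T\ge T-(m+1)S_T$. This level passes by (2). Theorem 1(a) applies to each episode conditionally on the earlier ones.

(b) Hoeffding's inequality gives

$$h_n\ge\mu n-(m+1)\sqrt{n\ln(1/\delta)/2}.\tag{12}$$

Thus Lemma 1(b) applies with $n_0=O(\ln\ln T)$. Fix $0<\theta_1<\theta<\theta_2$, and define $u_i$ by $\bar\Phi(u_i)=\theta_i/(\ln T\ln\ln T)$. Then $u_i\sim\sqrt{2\ln\ln T}$. Let $k=\lceil\sqrt{\ln T}\rceil$, so that $u_i\le k^{1/7}$ for large $T$.

By (11), for large $T$ and all $n\ge k$, we have $\Pr(S_n>\epsilon n+u_2\sigma\sqrt n)>\delta$. Hence $b_n>\epsilon n+u_2\sigma\sqrt n$. Lemma 1(a), a union bound over $n<k$, and (10) give

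$$G_T(d)\ge\Pr(M_T\le u_2)-k\delta\to e^{-\theta_2}.$$

Next, $u_1n_0/\sqrt k\to0$, so $\bar\Phi(u_1-n_0/(\sigma\sqrt n))\sim\bar\Phi(u_1)$ uniformly in $n\ge k$. By (11), for large $T$ and all $n\ge k$, we get $b_n+n_0\le\epsilon n+u_1\sigma\sqrt n$. Lemma 1(b) gives

$$G_T(d)\le\Pr(M_{\lfloor T/2\rfloor}\le u_1)+\Pr(M_k>u_1)\to e^{-\theta_1},$$

where the last probability vanishes by (10) with $\theta=0$. Now let $\theta_1,\theta_2\to\theta$.

(c) For the levels in (b), inequality (12) gives $d_0\le h_T$ when $T$ is large. Apply (b) with $\theta$ on either side of $\ln(1/Pr_{des})$, and use monotonicity in $\delta$. ∎

By Remark 1, memory cannot improve the constant in (c) for a shield that must always permit the actions passing the test.

Finally, we consider rules that do not depend on the horizon. For a positive nondecreasing sequence $\psi_n$, the Kolmogorov–Erdős–Feller test [15] concerns the series

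$$I(\psi)=\sum_{n\ge1}\frac{\psi_n}{n}\,e^{-\psi_n^2/2}.$$

It states that $S_n>\epsilon n+\psi_n\sigma\sqrt n$ occurs infinitely often with probability 0 if $I(\psi)<\infty$, and with probability 1 otherwise.

**Theorem 4 (Horizon-Free Rules).** *Let $\psi_n\ge1$ be nondecreasing with $\psi_n=o(\sqrt n)$. For an integer $K\ge0$, let $b_n=\lceil\epsilon n+\psi_n\sigma\sqrt n\rceil+K$ for $n\ge1$, and suppose that $b_{n+1}\le b_n+1$ for large $n$.*

*(a) If $I(\psi)<\infty$, then for some $K$ we have $G_T(d)\ge Pr_{des}$ for all $T$ and all $d\le h_T$.*

*(b) If $I(\psi)=\infty$, then for every $K$ we have $G_T(2)\to0$ as $T\to\infty$.*

*Proof.* (a) By the test, $\sup_n(S_n-\epsilon n-\psi_n\sigma\sqrt n)$ is almost surely finite. Choose $K$ so that this supremum is at most $K$ with probability at least $Pr_{des}$, and apply Lemma 1(a).

(b) The sequence $\psi_n+1/\psi_n$ is nondecreasing, and $I(\psi+1/\psi)\ge e^{-3/2}I(\psi)=\infty$. Since $\sqrt n/\psi_n\to\infty$, the test gives $\sup_n(S_n-b_n)=\infty$ almost surely. Since $h_n\sim\mu n$, Lemma 1(b) applies with a fixed $n_0$, and its upper bound tends to zero. ∎

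For example, if $\psi_n^2=2\ln\ln n+\gamma\ln\ln\ln n$ for large $n$, then a horizon-free guarantee is possible exactly when $\gamma>3$.

## V. Numerical Results

We present three cases with $m=1$, $\epsilon=0.1$ and $Pr_{des}=0.7$, the parameters of the first experiment in [1]. The values are computed from finite sums, without simulation. At level $0.3$, the budget $b_n$ equals $0$ for $n\le3$, $1$ for $4\le n\le10$, $2$ for $11\le n\le19$, and $3$ for $20\le n\le27$.

In Case 1, we give a small counterexample to [1, Thm. 1]. Let $T=14$ and $L=h_{14}=10$, so that (2) holds for every initial cell. Start in cell 4, and let the learner choose Away whenever it may. This is the greedy choice for a suitable initial Q-table. After four steps the agent is in cell 8 with ten steps left, and the next six actions are forced.

- With no slip, it reaches cell 2 with four steps left. Away is allowed again because $h_3=3$, so it moves to cell 3.
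- With one slip, it reaches cell 4, and the next forced action takes it to cell 3 with probability $0.9$.
- After a second slip, cell 1 can no longer be reached in time.

From cell 3 with three steps left, two forced actions must both avoid a slip. The success probability is therefore

$$(0.9^6+6\cdot0.1\cdot0.9^6)\cdot0.9^2=1.6\cdot0.9^8\approx0.6887<0.7.$$

In Case 2, we evaluate the exact guarantee at level $0.3$ for several horizons. For these budgets, $Z_T\ge h_T$ holds exactly when $\xi_2+\dots+\xi_n\le b_n$ for all $2\le n\le T$.

| $T$ | 3 | 10 | 14 | 19 | 27 |
|---|---|---|---|---|---|
| $G_T(h_T)$ | 0.810 | 0.689 | 0.672 | 0.600 | 0.555 |

In Case 3, we apply Alg. 1 with $T=14$ and $d_0=10$. It returns the level $\Pr(S_{10}>1)\approx0.264$. The only change is that $b_3$ increases from 0 to 1, which removes the return of control seen in Case 1. The guarantee rises from $0.672$ to $0.758$.

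## VI. Conclusion

We have computed the exact guarantee of distance-based pruning when control can return to the learner. Checking each action at the desired probability gives a guarantee that decays as a power of the horizon. A risk level of order $1/(\ln T\ln\ln T)$ per check is necessary and sufficient, and the best rule of constant level can be computed from the horizon, the uncertainty bounds and the initial distance alone.

These guarantees are worst-case over MDPs, and they do not address reward. Two directions remain open: 1) choosing, among the valid budget sequences, one that maximizes the expected reward, and 2) finding the corresponding backward chain when the slip probability and the size of a setback depend on the state.
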